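# Any Asymmetry Leaves Only Replica-Symmetric Fixed Points Accessible to Graded SK Spins at Moderate Gain

Claude

*Autonomous unpublished manuscript*

PACS: 75.10.Nr, 05.20.-y

**Abstract.** We determine which fixed points of a non-symmetric Sherrington–Kirkpatrick model with $N$ graded spins can be reached. The couplings $J_{ij}$ and $J_{ji}$ have any correlation $0\le\eta<1$. The response function is smooth, increasing and sublinear, with maximal slope below $1/\eta$. Consider any procedure that evaluates the vector of local fields $o(N)$ times. We prove that it can approach a non-zero fixed point only if the joint spin-field distribution there is replica symmetric and obeys the Almeida–Thouless inequality. Conversely, every such distribution can be reached. For odd response functions no non-zero fixed point is accessible. The statement is false at $\eta=1$. For Ising spins in zero field, with $|\eta|$ small, we prove that Glauber dynamics keeps a positive fraction of unstable spins for an exponentially long time, at every temperature including zero.

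---

It has been argued since the 1980s that the spin-glass state does not survive non-reciprocal interactions, however weak [1,2]. The evidence comes from spherical models [2,3], from fully asymmetric networks [4], and from simulations of the Sherrington–Kirkpatrick (SK) model, in which the time needed to reach a fixed point can grow exponentially with the system size [5,6]. Close to the symmetric limit the picture has been disputed [7,8]. Counting states does not decide the matter, since the mean number of fixed points stays exponentially large under partial asymmetry [6,9].

Coolen, Laughton and Sherrington [10] proposed to follow these models through the joint distribution of spins and local fields. They worked within the replica-symmetric (RS) ansatz, and left open which stationary states other than equilibrium can occur. In this letter we answer the corresponding question for states of complete rest, without a closure assumption. For graded spins of moderate gain, any asymmetry makes the RS ansatz exact for all accessible fixed points. Where the RS solution is unstable there is nothing to replace it, and the system cannot settle at a non-zero state.

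The closest rigorous work is of three kinds. Finite-time mean-field limits were derived in [11], but they do not say whether the motion dies out. Bolthausen's iteration [12] and its non-symmetric version [13] construct RS fixed points, and for symmetric couplings incremental algorithms work beyond replica symmetry [14]. Huang and Sellke [15] showed that strictly stable optima of symmetric models are inaccessible to certain algorithms, which leaves the marginal ones available. We know of no earlier theorem that excludes all non-RS fixed points, marginal ones included, at arbitrarily weak asymmetry. We take the Gaussian conditioning from [12,13], and the idea of reducing general procedures to message passing from [16]. The new step is an inequality between two areas, which forces the anomalous part of the reaction field to vanish.

---

We use the interactions of [2,10] without ferromagnetic bias:
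$$
J_{ij}=\frac1{\sqrt N}\Big[\cos\tfrac{\omega}{2}\;x_{ij}+\sin\tfrac{\omega}{2}\;y_{ij}\Big],\qquad x_{ij}=x_{ji},\quad y_{ij}=-y_{ji}. \tag{1}
$$
For $i<j$ the $x_{ij}$ and $y_{ij}$ are independent standard Gaussians. The correlation of $J_{ij}$ and $J_{ji}$ is $\eta=\cos\omega$. In Theorem 1 the $x_{ii}$ are independent centred Gaussians of variance 2. For vectors in $\mathbb R^N$ we write $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$. "With high probability" means with probability tending to one as $N\to\infty$. The operator norm of $J$ is at most 3 with high probability.

Graded spins $m\in\mathbb R^N$ feel the fields $h=Jm$ and relax according to
$$
\frac{d}{dt}m_i=-m_i+f(h_i). \tag{2}
$$
The standard choice, $f(h)=\tanh\beta(h+\theta)$, replaces each Glauber update by its mean [17]. We call $v(m)=\|f(Jm)-m\|$ the *speed* of a state. Its spin-field distribution is
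$$
D_m=\frac1N\sum_i\delta_{(m_i,\,(Jm)_i)} .
$$
Our assumptions are
$$
f\in C^2,\quad 0<f'\le\beta,\quad \sup|f''|<\infty,\quad f(h)=o(|h|)\ \text{ as }|h|\to\infty,\qquad 0\le\eta<1,\quad \eta\beta<1. \tag{A}
$$
When $\beta\le1$ they allow every $\omega\in(0,\pi/2]$.

For $|\chi|\le1$ the equation
$$
F(z)=f\big(z+\eta\chi F(z)\big) \tag{3}
$$
has a unique solution $F=F_\chi$, because $\eta\beta<1$. This function is strictly increasing and sublinear. Its first two derivatives are bounded uniformly in $\chi$. A *stable RS solution* is a pair $q>0$, $\chi\in(0,1]$ such that, for $z\sim\mathcal N(0,q)$,
$$
q=\mathbb E F(z)^2,\qquad \chi=\mathbb E F'(z),\qquad \mathbb E F'(z)^2\le1. \tag{4}
$$
The last condition is the Almeida–Thouless (AT) inequality. Let $\mathcal R$ be the set of laws of $(F(z),\,z+\eta\chi F(z))$ arising from such solutions. Distances between laws are bounded-Lipschitz distances, and the distance to the empty set is infinite.

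A *protocol with $k$ queries* chooses $k$ vectors in succession and is told the product of $J$ with each. It then outputs a state $m$. The queries and the output may be arbitrary measurable functions of the earlier answers and of a random seed independent of $J$. Thus noise, memory, inertia and annealing are all allowed. Products with the transpose of $J$ are not.

**Theorem 1.** *Assume (A).*

*(a) For every $\varepsilon>0$ there is $c>0$, depending only on $f,\eta,\varepsilon$, such that every sequence of protocols with at most $cN$ queries satisfies*
$$
\mathbb P\big(\|m\|\ge\varepsilon,\ \ v(m)\le c,\ \ \operatorname{dist}(D_m,\mathcal R)\ge\varepsilon\big)\to0 .
$$

*(b) For every $D\in\mathcal R$ and $\varepsilon>0$, some protocol with a number of queries independent of $N$ achieves $v(m)\le\varepsilon$ and $\operatorname{dist}(D_m,D)\le\varepsilon$ with high probability.*

**Corollary 2.** *Let $f(h)=\tanh\beta(h+\theta)$, with $0\le\eta<1$ and $\eta\beta<1$. Let $m(t)$ solve (2), with or without the diagonal of $J$, from an initial state in $[-1,1]^N$ independent of $J$.*

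*(i) Let $\theta=0$. For each $\varepsilon>0$ there is $c>0$ such that, with high probability, $\|\dot m(t)\|\ge c$ at all times $t\le c\log N$ at which $\|m(t)\|\ge\varepsilon$.*

*(ii) Let $\theta\ne0$ and suppose that $\mathcal R$ is empty. This holds if $\beta(1+\eta)>1$ and $|\theta|$ is small enough. Then there is $c>0$ such that, with high probability, $\|\dot m(t)\|\ge c$ for all $t\le c\log N$. Moreover, a protocol with $cN$ queries finds a state of speed below $c$ with probability tending to zero.*

In case (ii) a fixed point always exists, by Brouwer's theorem.

The symmetric model behaves in the opposite way. For $\eta=1$ and $m(0)\in(-1,1)^N$, the function $-\frac12\langle m,Jm\rangle+\frac1N\sum_i\int_0^{m_i}f^{-1}$ is bounded, and it decreases at rate at least $\|\dot m\|^2/\beta$. So the speed falls below $\varepsilon$ within time $O(\varepsilon^{-2})$. Yet the proof of (ii) shows that $\mathcal R$ is empty at $\eta=1$ too, if $\frac12<\beta<1$ and $\theta$ is small. Theorem 1 therefore fails at $\eta=1$.

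For Ising spins $\sigma\in\{-1,1\}^N$ we use the master equation of [10] in zero field. Spin $i$ flips at rate $\frac12[1-\sigma_i\tanh\beta h_i]$, where $h_i=\sum_{j\ne i}J_{ij}\sigma_j$. It is *unstable* if $\sigma_ih_i<0$.

**Theorem 3.** *There are $\eta_0,c>0$ with the following property. Let $|\eta|\le\eta_0$ and $0\le\beta\le\infty$, and let the initial state be independent of $J$. For large $N$, with probability at least $1-e^{-cN}$, at least $cN$ spins are unstable at every time $t\le e^{cN}$.*

For weak symmetry this proves an exponential lower bound on the relaxation times studied in [5,6].

---

We begin with a description of the fields that a protocol can produce. By Gram–Schmidt we may assume that its queries $u_1,\dots,u_k$ satisfy $\langle u_j,u_l\rangle=\delta_{jl}$. A redundant query is replaced by any new direction. After one further query the output lies in their span. Coefficient vectors carry the ordinary Euclidean norm $|\cdot|$.

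**Lemma 4.** *Let $k\le cN$ with $c<1$. There are standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^N$ such that $g_j$ is independent of $(u_1,\dots,u_j,g_1,\dots,g_{j-1})$. With high probability, every $m=\sum_ja_ju_j$ satisfies*
$$
\Big\|Jm-\sum_j(a_jg_j+\eta b_ju_j)\Big\|\le C\sqrt c\,\|m\|,\qquad b_j=\langle m,g_j\rangle, \tag{5}
$$
*where $C$ is an absolute constant.*

*Proof.* For fixed vectors,
$$
\mathbb E\,(x\cdot Ju)(x'\cdot Ju')=N^{-1}\big[(x\cdot x')(u\cdot u')+\eta\,(x\cdot u')(x'\cdot u)\big].
$$
Let $P_j$ project on the span of $u_1,\dots,u_j$, and put
$$
\zeta_j=Ju_j-\eta\sum_{l<j}\langle u_j,Ju_l\rangle u_l .
$$
For deterministic queries, the covariance formula shows that $\zeta_j$ is uncorrelated with $Ju_1,\dots,Ju_{j-1}$. Its covariance is
$$
\Sigma_j=I-\eta^2P_{j-1}+\eta(P_j-P_{j-1}).
$$
Adaptive queries are determined by the seed and the earlier answers. Conditioning on these is therefore conditioning on the values of known linear functionals of $J$. Hence $g_j=\Sigma_j^{-1/2}\zeta_j$ is standard Gaussian given the past.

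Since $Ju_l-g_l$ lies in the range of $P_l$, we have $\langle u_j,Ju_l\rangle=\langle u_j,g_l\rangle$ for $l<j$. Let $\Gamma$ be the triangular $k\times k$ matrix with entries $\Gamma_{lj}=\langle u_l,g_j\rangle$ for $l\le j$. These entries are independent $\mathcal N(0,1/N)$, so $\Gamma$ has norm $O(\sqrt c)$ with high probability. Finally,
$$
Ju_j=g_j+\eta\sum_{l\le k}\langle u_j,g_l\rangle u_l+\sum_{l\le k}E_{lj}u_l ,
$$
where $E$ is a linear combination of $\Gamma$, its transpose and its diagonal, with bounded coefficients. ∎

The two sums in (5) are the cavity field and the reaction field. Their coefficients may depend on all the answers, so we need a law of large numbers that is uniform in them.

**Lemma 5.** *Fix $p$, $R$, $\varepsilon$ and a bounded Lipschitz function $\Psi$ on $\mathbb R^{p+2}$. If $k\le cN$ and $c$ is small enough, the following holds with high probability. Take any $j\le k$, any linear combinations $X^1,\dots,X^p$ of $u_1,\dots,u_j,g_1,\dots,g_{j-1}$, and any linear combinations $Z^1,Z^2$ of $g_j,\dots,g_k$, all with coefficient norms at most $R$. Then*
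$$
\Big|\frac1N\sum_i\big[\Psi(X_i,Z_i)-\mathbb E'\Psi(X_i,Z')\big]\Big|\le\varepsilon .
$$
*Here $\mathbb E'$ averages over a centred Gaussian pair $Z'$ whose covariance is the Gram matrix of the coefficients of $Z^1,Z^2$.*

*Proof.* For fixed $j$ and fixed coefficients, the $Z_i$ are independent copies of $Z'$ given $X$. By Hoeffding's inequality, a deviation of $\varepsilon/2$ has probability at most $2e^{-c'N}$, with $c'$ independent of $c$. With high probability,
$$
\Big\|\sum_ja_jg_j\Big\|\le3|a|\qquad\text{for all }a. \tag{6}
$$
On this event the deviation is a Lipschitz function of the coefficients. A net of size $e^{O(k)}$ and a union bound complete the proof. ∎

Suppose now that Theorem 1(a) fails for some $\varepsilon$. Then it fails with $c=1/n$ for every $n$. For each $n$, choose a large $N$ and an outcome in the event of (a) on which the conclusions of the lemmas hold. By a diagonal choice over a countable determining family of test functions, we obtain a deterministic sequence of systems with these properties:

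- the speeds $v(m)$, and the errors in Lemmas 4 and 5, tend to zero;
- $\|m\|\ge\varepsilon$ and $\operatorname{dist}(D_m,\mathcal R)\ge\varepsilon$;
- inequality (6) holds, and $J$ has norm at most 3.

Because $f$ is sublinear and $v(m)\to0$, the norms $\|m\|=|a|$ are bounded and the empirical laws of $m_i^2$ are uniformly integrable. Also $|b|\le3|a|$, by (6). Pass to a subsequence along which $D_m$, $|a|^2$, $a\cdot b$ and $|b|^2$ converge, and put $q=\lim|a|^2>0$. We shall show that the limit of $D_m$ lies in $\mathcal R$, which is a contradiction.

In each system, divide $\{1,\dots,k\}$ into the same finite number of consecutive blocks, some possibly empty. To a block $I$ attach the four vectors
$$
\sum_{j\in I}a_ju_j,\qquad\sum_{j\in I}b_ju_j,\qquad\sum_{j\in I}a_jg_j,\qquad\sum_{j\in I}b_jg_j .
$$
Along a further subsequence the joint empirical law of all these vectors converges. So does the Gram matrix of the restrictions of $a$ and $b$ to each block.

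Realise the limiting Gram matrix of block $I$ by vectors $a_I,b_I$ spanning a Euclidean space $V_I$. Let $V$ be the orthogonal sum of the $V_I$. From now on $a=\sum_Ia_I$ and $b=\sum_Ib_I$ denote vectors in $V$. Call the four limiting random variables $U(a_I),U(b_I),G(a_I),G(b_I)$, and extend $U$ and $G$ linearly to $V$. This is consistent, because a combination whose coefficient norm tends to zero has limit zero.

Let $\mathcal F_I$ be generated by $U$ and $G$ on the blocks before $I$. If $I$ is a *singleton*, meaning a single index in every system, we also include $U$ on $V_I$. The limit has three properties.

**(P1)** $\|U(e)\|_2\le|e|$ for $e\in V$. The family $G$ is centred Gaussian, with $\mathbb E\,G(e)G(e')=e\cdot e'$.

**(P2)** The restriction of $G$ to $I$ and the later blocks is independent of $\mathcal F_I$.

**(P3)** The pair $m=U(a)$, $h=G(a)+\eta U(b)$ has law $\lim D_m$, and
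$$
m=f(h),\qquad \mathbb Em^2=|a|^2=q,\qquad \mathbb E\,mG(e)=b\cdot e\quad(e\in V).
$$

The bound on $U$ follows from orthonormality and Fatou's lemma. Lemma 5, applied at the first index of each block, gives the law of $G$ and (P2). Property (P3) follows from (5), from $v(m)\to0$ and from uniform integrability.

---

We now show that the reaction field $U(b)$ is a multiple of the spin itself. Let $\delta<\min(q,1)$ be small. Below, $C$ and the constants in $O(\cdot)$ depend only on $f$ and $\eta$.

Choose the blocks as follows. The last block $L$ is the longest final segment with $\sum a_j^2\le\delta$. The index before it forms a singleton $S$. Among the earlier indices, those with $a_j^2+b_j^2>\delta/2$ are singletons, and the others are grouped greedily into runs with $\sum(a_j^2+b_j^2)\le\delta$. The number of blocks is bounded. We may thus assume that their number and types are the same in all systems.

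*Step 1: the last block defines a susceptibility.* Put $s=|a_L|\le\sqrt\delta$. If $s=0$, then $m$ is $\mathcal F_S$-measurable, so $b_S=b_L=0$ by (P2) and (P3). In that case $h$ is an $\mathcal F_S$-measurable variable plus the independent Gaussian $G(a_S)$, whose variance is at least $\delta$. Since $f$ is strictly increasing, $m=f(h)$ cannot be $\mathcal F_S$-measurable. Hence $s>0$.

Next, $|b_L|^2=\mathbb E\,U(a_L)G(b_L)\le s|b_L|$, so $|b_L|\le s$. Define
$$
\chi=\frac{a_L\cdot b_L}{s^2}\in[-1,1],\qquad w=b-\chi a .
$$
Then $w_L\perp a_L$ and $|w_L|\le s$. With $F=F_\chi$, the equation $m=f(h)$ becomes
$$
m=F(Y),\qquad Y=G(a)+\eta U(w). \tag{7}
$$
The vector $w$ is the anomalous response. We must prove that it vanishes.

*Step 2: the area inequality.* We claim that $\gamma=|w_L|$ satisfies
$$
(1-\eta)\gamma\le C\delta^{1/8}s. \tag{8}
$$
Put $G_1=G(a_L)/s$ and $G_2=G(w_L)/\gamma$. If $\gamma=0$ the claim is trivial, and the index 2 is omitted below. Write
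$$
Y=Y_0+\Delta,\qquad \Delta=sG_1+\eta\xi,\qquad \xi=U(w_L).
$$
Here $Y_0$ is $\mathcal F_L$-measurable and $\|\Delta\|_2\le2s$. For $i=1,2$ define
$$
\mu_i=\mathbb E[mG_i\mid\mathcal F_L],\qquad \xi_i=\mathbb E[\xi G_i\mid\mathcal F_L].
$$
In $\mu_i$ we may replace $m$ by $U(a_L)$. Bessel's inequality then gives
$$
\mathbb E(\mu_1^2+\mu_2^2)\le s^2,\qquad \mathbb E(\xi_1^2+\xi_2^2)\le\gamma^2. \tag{9}
$$
By (P3), $\mathbb E\mu_2=\gamma$.

Let $\Phi_0=F'(Y_0)$. Then $m=F(Y_0)+\Phi\Delta$, where $|\Phi-\Phi_0|\le C\min(1,|\Delta|)$. Consequently
$$
\mu_1=\Phi_0(s+\eta\xi_1)+r_1,\qquad \mu_2=\Phi_0\,\eta\xi_2+r_2, \tag{10}
$$
with $r_i=\mathbb E[(\Phi-\Phi_0)\Delta G_i\mid\mathcal F_L]$.

To bound the remainders, put $\Lambda=\mathbb E[\Delta^2\mid\mathcal F_L]^{1/2}$. The conditional Hölder inequality with exponents $4,2,4$ gives $|r_i|\le C\Lambda^{3/2}$. The event $A=\{\Lambda\le\delta^{1/4}\}$ therefore satisfies
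$$
\mathbb P(A^c)\le4\delta^{1/2},\qquad \|r_i1_A\|_2\le C\delta^{1/8}s. \tag{11}
$$

Apart from the remainders, (10) says that the spin and its field respond to $(G_1,G_2)$ in parallel directions, so that the two responses span no area. Eliminating $\Phi_0$ gives
$$
s\mu_2=\eta(\mu_1\xi_2-\mu_2\xi_1)+r_2(s+\eta\xi_1)-\eta r_1\xi_2 .
$$
Multiply by $1_A$ and take expectations. By (9) and (11), the left side is at least $s\gamma-2\delta^{1/4}s^2$. By Cauchy–Schwarz and (9), the first term on the right is at most $\eta s\gamma$. The other terms are $O(\delta^{1/8}s^2)$. This proves (8).

*Step 3: approximate stability.* Insert (8) and (11) into the first equation of (10). Since $\|\mu_1\|_2\le s$, we get $\|\Phi_01_A\|_2\le1+C\delta^{1/8}$. The function $F'$ is bounded and Lipschitz, so
$$
\|F'(Y)\|_2\le1+C\delta^{1/8}. \tag{12}
$$

*Step 4: the anomalous response vanishes.* We go through the blocks backwards. Suppose that $w$ vanishes on all blocks after $I$.

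First let $I$ be the block $L$ or one of the runs. Then $|a_I|\le\sqrt\delta$ and $|w_I|\le2\sqrt\delta$. Suppose that $w_I\ne0$, and put
$$
e=w_I/|w_I|,\qquad Y'=Y-\eta U(w_I),\qquad Y''=Y'-G(a_I).
$$
The variable $Y'$ is the sum of an $\mathcal F_I$-measurable variable and $\sum_{I'\ge I}G(a_{I'})$. Gaussian integration by parts gives $\mathbb E\,F(Y')G(e)=(a\cdot e)\,\mathbb EF'(Y')$. Since $|w_I|=b\cdot e-\chi\,a\cdot e$, (P3) yields
$$
|w_I|=\big(\mathbb EF'(Y')-\chi\big)\,a\cdot e+\mathbb E\big[(F(Y)-F(Y'))\,G(e)\big]. \tag{13}
$$

Write $F(Y)-F(Y')=\eta\tilde\Phi\,U(w_I)$, where $\tilde\Phi$ is the average of $F'$ between $Y'$ and $Y$. Then
$$
|\tilde\Phi-F'(Y'')|\le C\min\big(1,\ |G(a_I)|+|U(w_I)|\big),
$$
and the right side has $L^4$ norm $O(\delta^{1/4})$. Moreover, $Y''$ is independent of $G(e)$, and $\|Y-Y''\|_2\le3\sqrt\delta$. By (12),
$$
\|\tilde\Phi\,G(e)\|_2\le\|F'(Y'')\|_2+C\delta^{1/4}\le1+C\delta^{1/8}.
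$$
So the last term of (13) is at most $\eta(1+C\delta^{1/8})|w_I|$.

For $I=L$ we have $a\cdot e=0$. As $\eta<1$, equation (13) is then impossible for small $\delta$. Hence $w_L=0$. Integrating by parts in $G(a_L)$, we find $\chi s^2=\mathbb E\,mG(a_L)=s^2\,\mathbb EF'(Y)$, that is,
$$
\chi=\mathbb EF'(Y). \tag{14}
$$

For a run $I$, equation (14) bounds the first term of (13) by $C\sqrt\delta\,|w_I|$. Again (13) is impossible for small $\delta$, so $w_I=0$.

Finally let $I$ be a singleton. Then $U(w_I)$ is $\mathcal F_I$-measurable, and we can integrate by parts in $F(Y)$ itself. This gives $b_I=\mathbb EF'(Y)\,a_I=\chi a_I$, so $w_I=0$ here too.

We conclude that $w=0$. With $z=G(a)\sim\mathcal N(0,q)$, equations (7) and (14) read
$$
m=F(z),\qquad h=z+\eta\chi F(z),\qquad \chi=\mathbb EF'(z)>0 ,
$$
and (P3) gives $q=\mathbb EF(z)^2$.

*Step 5: the AT inequality.* For $0\le t\le q$, let $K(t)=\mathbb E\,F(z)F(z')$, where $z,z'$ are centred jointly Gaussian with variances $q$ and covariance $t$. In terms of the Hermite coefficients $\alpha_n$ of $F$,
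$$
K(t)=\sum_{n\ge0}\alpha_n^2\,(t/q)^n,\qquad K(q)=q,\qquad K'(q)=\mathbb EF'(z)^2. \tag{15}
$$

Fix $t\in(0,q)$ and take a new partition into three blocks. The middle one is the singleton at which the partial sums of $a_j^2$ first exceed $t$. In the limit, $|a_1|^2\le t$ and $|a_3|^2\le q-t$. The value of $|b-\chi a|$ does not depend on the partition, so we still have $m=F(G(a))$.

The variable $U(a_1+a_2)$ is $\mathcal F_2$-measurable. By (P1) and (P2),
$$
q-t\ \ge\ \|U(a_3)\|_2^2\ \ge\ \mathbb E\operatorname{Var}(m\mid\mathcal F_2)\ =\ q-K(|a_1|^2)\ \ge\ q-K(t).
$$
Letting $t\uparrow q$ gives $K'(q)\le1$. Thus the limit of $D_m$ belongs to $\mathcal R$, and Theorem 1(a) is proved. ∎

*Proof of Theorem 1(b).* This is the iteration of [12,13]. Given a stable RS solution, let $m^0$ have independent fair entries $\pm\sqrt q$, put $m^{-1}=0$, and define
$$
z^t=Jm^t-\eta\chi m^{t-1},\qquad m^{t+1}=F(z^t).
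$$
Fix the number of steps and write $m^t=\sum_ja^t_ju_j$. We claim that $|a^t|^2\to q$ and $\|z^t-\sum_ja_j^tg_j\|\to0$ in probability.

For $t=0$ this follows from (5). Assume it for $t$. The law of large numbers for $(g_1,\dots,g_k)$ is uniform over bounded coefficients. Together with (4), it gives $\|m^{t+1}\|^2\to q$ and $\langle m^{t+1},g_j\rangle-\chi a^t_j\to0$. Then (5) gives the claim for $t+1$.

The overlaps $q_t=\lim\langle m^t,m^{t+1}\rangle$ therefore obey $q_0=0$ and $q_{t+1}=K(q_t)$. As $F$ is strictly increasing and sublinear, it is not affine, so $K$ is strictly convex. With $K'(q)\le1$ this gives $K(t)>t$ on $[0,q)$, and hence $q_t\uparrow q$. By (3),
$$
m^{t+1}=f\big(Jm^t+\eta\chi(m^{t+1}-m^{t-1})\big).
$$
For large $t$ the state $m^t$ thus has small speed, and its spin-field distribution is close to the required one. ∎

---

We turn to the two dynamical applications.

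*Proof of Corollary 2.* If $f$ is odd, so is $F$, and $\alpha_0=0$ in (15). Strict convexity and $K(q)=q$ then force $K'(q)>1$. Hence $\mathcal R$ is empty for every odd $f$ satisfying (A). This covers $\theta=0$.

Now let $\beta(1+\eta)>1$, and suppose that stable RS solutions exist along a sequence $\theta\to0$. A subsequence of the pairs $(q,\chi)$ converges in $[0,1]^2$, and the limit satisfies (4) at $\theta=0$. By the previous paragraph it has $q=0$. Then $\chi=F'(0)=\beta/(1-\eta\chi\beta)$, so
$$
\beta=\frac{\chi}{1+\eta\chi^2}\le\frac1{1+\eta},
$$
a contradiction. Thus $\mathcal R$ is empty for small $\theta$.

When $\mathcal R$ is empty, Theorem 1(a) bounds the speed of outputs with $\|m\|\ge\varepsilon$ from below. If $\theta\ne0$, states with $\|m\|<\varepsilon$ have speed at least $|\tanh\beta\theta|-(1+3\beta)\varepsilon$. Taking $\varepsilon$ small proves the assertion about protocols.

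Finally, apply Euler's method with step $N^{-1/2}$ to (2). The vector field is Lipschitz with constant $1+3\beta$, and the diagonal of $J$ has norm $O(\sqrt{\log N/N})$, both with high probability. By Gronwall's inequality, the iterates approximate $m(t)$ within $o(1)$ for $t\le c\log N$, if $c$ is small. They use $o(N)$ queries, and their speeds are known to the protocol. Apply the bounds just obtained to the slowest iterate. In case (i), take the slowest iterate of norm at least $\varepsilon/2$. ∎

*Proof of Theorem 3.* We show that every nearly frozen state is surrounded by a shell in which the dynamics moves outwards. Let $J^0$ be the matrix (1) at $\omega=\pi/2$, with zero diagonal. Its off-diagonal entries are independent $\mathcal N(0,1/N)$. We choose a small $d>0$, then a much smaller $\kappa>0$, and then $\eta_0$. Distances are Hamming distances, and $H$ is the binary entropy in natural units.

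Call $\tau\in\{-1,1\}^N$ *quiet* if at most $\kappa N$ sites have $\tau_i(J^0\tau)_i<-\kappa$. The rows of $J^0$ are independent, so a given $\tau$ is quiet with probability at most $2^{-N}e^{\rho N}$. Here $\rho=\rho(\kappa)>0$ tends to zero with $\kappa$. Outside an event of exponentially small probability, three statements hold.

1. There are at most $e^{2\rho N}$ quiet states.
2. The initial state is at distance more than $dN$ from all of them.
3. If $\tau$ is quiet and the distance from $\sigma$ to $\tau$ lies in $[dN/2,dN]$, then at least $6dN$ sites have $\tau_i(J^0\sigma)_i<-\kappa$.

The first two follow from Markov's inequality. If the third fails for $(\tau,\sigma)$, then at $(1-7d)N$ sites or more, both $\tau_i(J^0\tau)_i$ and $\tau_i(J^0\sigma)_i$ are at least $-\kappa$. These Gaussian pairs are independent over $i$, with correlation at most $1-d+o(1)$. Each pair has the stated property with probability at most
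$$
\frac12-\frac{\arccos(1-d)}{2\pi}+\kappa+o(1)\le\frac12\Big(1-\frac{\sqrt d}{3}\Big).
$$
A union bound over $\tau$, $\sigma$ and the exceptional sites gives
$$
2^N e^{N[H(d)+H(7d)]}\Big[\frac12\Big(1-\frac{\sqrt d}3\Big)\Big]^{(1-7d)N}.
$$
This is exponentially small for small $d$, because $\sqrt d\gg d\log(1/d)$.

Outside another exponentially unlikely event, $J-J^0$ has norm at most $C|\eta|$. Choose $\eta_0$ so small that, for every state, at most $\kappa N/2$ fields change by $\kappa$ or more when $J^0$ is replaced by $J$. A state with fewer than $\kappa N/2$ unstable spins is then quiet. In statement 3, at least $5dN$ sites have $\tau_ih_i(\sigma)<0$.

Fix a quiet $\tau$, and let $n(t)$ be its distance from $\sigma(t)$. When $dN/2\le n\le dN$, at least $4dN$ spins agree with $\tau$ and are unstable. Each of them flips at rate at least $\frac12$, for any $\beta$. So $n$ increases at rate at least $2dN$ and decreases at rate at most $dN$.

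It follows that $2^{-n}$ has non-positive drift in this shell. For $n>dN$ its drift is at most $N2^{-dN}$. By optional stopping, the probability that $n$ falls below $dN/2$ by time $t$ is at most $(1+Nt)2^{-dN/2}$. Choose $\kappa$ so that $2\rho<\frac14d\log2$, and sum over the quiet states. ∎

---

We have shown that, under (A), the accessible non-zero fixed points of graded SK spins are described exactly by the stable RS solutions. The mechanism is visible in (8). An anomalous response must be sustained by the reaction field, which returns only a fraction $\eta$ of it. Only exactly symmetric couplings escape this bound.

Several questions remain open. Our results concern complete rest, and do not exclude a frozen component coexisting with permanent motion. In zero field we have not proved that the graded trajectory stays away from the origin. For $\eta\beta>1$ equation (3) can have several branches, and our argument does not apply. Ising spins at zero temperature are the extreme case of this, and for them Theorem 3 covers only weak symmetry. Whether they can freeze quickly at small non-zero asymmetry, as some simulations suggest [7], is not decided here.
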